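\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbf{R}}
\newcommand{\e}{\mathbf{e}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\bf Sharp Linear Rates of the Variable Bregman Proximal Gradient Method under Level-set Subdifferential Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Deng, Li and Zhao showed that the variable Bregman proximal gradient (VBPG) method converges linearly on fully nonconvex problems under a level-set subdifferential error bound. We determine how far their rates can be improved. Suppose that the smooth term is $L$-smooth, the kernels are $m$-strongly convex and $M$-smooth, the step size satisfies $\epsilon L<m$, and the error bound has exponent one and constant $c_1$. With $s=1/(c_1(L+M/\epsilon))$, we prove that function values converge at the $R$-linear rate $\beta=(1+s)/(1+s(1+s)^2)$. For every $s$, this is the best rate that does not depend on $m$. For fixed $m$, it is the exact worst-case rate if and only if $s(s+1)(s+2)\ge1$. In that range, one locally Lipschitz problem in $\R^8$ attains our $N$-step estimate for every $N$. Under the strong form of the error bound, we also find the exact one-step factor for function values, and prove that $Q$-linear convergence of the distance to the level set is guaranteed if and only if $s(s+1)>1$.
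\end{abstract}

\section{Introduction}

We are concerned with the composite problem
\[
\mbox{(P)}\qquad \min_{x\in\R^n}\ F(x)=f(x)+g(x),
\]
in which $f$ has an $L$-Lipschitz gradient and $g$ is proper and lower semicontinuous (l.s.c.). Neither term is assumed convex, and $g$ need not be semiconvex. This is called the fully nonconvex setting in \cite{ZDLZ}. Given kernels $K^k$ that are $m$-strongly convex with $M$-Lipschitz gradients, the variable Bregman proximal gradient (VBPG) method selects
\begin{equation}\label{eq:vbpg}
x^{k+1}\in\argmin_{y\in\R^n}\Big\{\langle\nabla f(x^k),y-x^k\rangle+g(y)+\frac1\epsilon D^k(x^k,y)\Big\},
\end{equation}
where $D^k(x,y)=K^k(y)-K^k(x)-\langle\nabla K^k(x),y-x\rangle$. Euclidean kernels give the proximal gradient (PG) method.

Linear convergence of such methods is usually derived from an error bound (EB) \cite{DL,LT,Zhang} or from an inequality of \L ojasiewicz type \cite{ABS,KNS}. Zhu, Deng, Li and Zhao \cite{ZDLZ} use the level-set subdifferential EB, which for exponent one reads
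\begin{equation}\label{eq:eb}
\dist(x,[F\le\bar F])\le c_1\dist(0,\partial_PF(x)).
\end{equation}
They show that it is weaker than the Kurdyka--\L ojasiewicz property with exponent $1/2$, and that it still gives $Q$-linear convergence of $\{F(x^k)\}$ and $R$-linear convergence of $\{x^k\}$. They also study $Q$-linear convergence of $\dist(x^k,[F\le\bar F])$. Later work compares \eqref{eq:eb} with other error bounds \cite{Bai} and studies it through Moreau envelopes \cite{WLLL}.

A second line of research seeks exact worst-case rates \cite{DT}. For PG these are known under strong convexity \cite{THG}. Building on \cite{CCSW}, Cortild and Ketels \cite{CK} recently found the exact rate under a Polyak--\L ojasiewicz (PL) inequality, for convex $g$ and $\epsilon L\le1$. For semiconvex objectives, an EB can be converted into a PL inequality \cite{LDZ}. That conversion is unavailable for general $g$, and we know of no exact rate under \eqref{eq:eb} in the fully nonconvex setting. We therefore ask: {\it which rates does the level-set subdifferential EB guarantee for VBPG, and which does it fail to guarantee?}

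The answers are expressed through
\begin{equation}\label{eq:const}
b=L+\frac M\epsilon,\qquad s=\frac1{c_1b},\qquad \kappa=\frac{s^2}{1+s},\qquad
\beta=\frac1{1+s^2+\kappa},\qquad \theta=\frac{1+2s}{(1+s)^2}.
\end{equation}
For $\epsilon L<m$, and over the class of all fully nonconvex problems, we prove the following.
\begin{itemize}
\item[(i)] If \eqref{eq:eb} holds on a band $[\bar F<F<\bar F+\nu]$ containing $x^0$, then
\[
F(x^N)-\bar F\le \frac b2\,\theta\beta^{N-1}\dist^2(x^0,[F\le\bar F])\qquad\forall N\ge1.
\]
The exact one-step factor for function values is $\theta/(1+\kappa)$. The asymptotic rate $\beta$ also holds when \eqref{eq:eb} is assumed only near an accumulation point.
\item[(ii)] For every $s$, no rate smaller than $\beta$ is valid for all $m>\epsilon L$. For fixed $m$, the worst-case rate equals $\beta$ if and only if $s(s+1)(s+2)\ge1$, that is, $s\ge0.3247\ldots$. In this range the estimate in (i) is attained for every $N$, with Euclidean kernels. Below the threshold, the worst-case rate lies in $[(1+2s^2)^{-1},\beta)$, an interval of length less than $s^3$.
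\item[(iii)] The EB on a band guarantees $Q$-linear convergence of the distance to the level set if and only if $c_1b<(1+\sqrt5)/2$. The exact factor is then $1/\sqrt{s(1+s)}$. If $c_1b>(1+\sqrt5)/2$, the distance can increase infinitely often.
\end{itemize}

Section \ref{sec:pre} collects the assumptions and basic estimates, and Section \ref{sec:upper} derives the rates. Section \ref{sec:lower} constructs the worst-case problems and proves (ii). Section \ref{sec:dist} treats the distance to the level set. Section \ref{sec:conn} compares the results with earlier ones.

\section{Notations and preliminaries}\label{sec:pre}

The norm $\|\cdot\|$ is Euclidean, and $\e_i$ denotes a standard basis vector. A vector $\xi$ belongs to the proximal subdifferential $\partial_PF(x)$ if $F(x)$ is finite and, for some $\rho\ge0$,
\[
F(y)\ge F(x)+\langle\xi,y-x\rangle-\rho\|y-x\|^2\qquad\mbox{for all $y$ near $x$.}
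\]
The distance to the empty set is $+\infty$. The next two assumptions are in force throughout.

\begin{assumption}\label{as1}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, $g:\R^n\to(-\infty,\infty]$ is proper and l.s.c., and $F$ is level-bounded.
\end{assumption}

\begin{assumption}\label{as2}
Each $K^k:\R^n\to\R$ is $m$-strongly convex with an $M$-Lipschitz gradient, $\epsilon>0$, and $\epsilon L<m\le M$.
\end{assumption}

Variable steps $\epsilon^k\in[\underline\epsilon,\overline\epsilon]$ with $\overline\epsilon L<m$, as in \cite{ZDLZ}, reduce to this case. One takes $\epsilon=\underline\epsilon$ and multiplies $K^k$ by $\underline\epsilon/\epsilon^k$, which preserves $M$ and replaces $m$ by $m\underline\epsilon/\overline\epsilon$.

\begin{definition}[Level-set subdifferential EB with exponent one \cite{ZDLZ}]
Let $\bar F=F(\bar x)$ be finite. The {\it strong EB} holds if, for some $\nu\in(0,\infty]$, inequality \eqref{eq:eb} is valid on $[\bar F<F<\bar F+\nu]$. The {\it local EB} holds at $\bar x$ if, for some $\eta,\nu>0$, it is valid at those points of this band that satisfy $\|x-\bar x\|<\eta$.
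\end{definition}

\begin{definition}[Worst-case rate]
For given $L,m,M,\epsilon,c_1$, let $\mathcal R$ be the supremum of
\[
\limsup_{k\to\infty}\,(F(x^k)-F(\bar x))^{1/k}.
\]
The supremum runs over all dimensions, all data satisfying Assumptions \ref{as1} and \ref{as2}, and all sequences \eqref{eq:vbpg} with an accumulation point $\bar x$ at which the local EB holds with constant $c_1$.
\end{definition}

\subsection{The VBPG step and the Moreau envelope}

We use the known reformulation of \eqref{eq:vbpg} as a Bregman proximal point step (see \cite{ATP,CK}):
\[
x^{k+1}\in\argmin\,(F+B^k),\qquad
B^k(y)=\frac1\epsilon D^k(x^k,y)-\big[f(y)-f(x^k)-\langle\nabla f(x^k),y-x^k\rangle\big].
\]
The function $B^k$ is strongly convex with modulus $a=m/\epsilon-L>0$. It has a $b$-Lipschitz gradient and attains its minimum value $0$ at $x^k$.

Subtracting $\bar F$ from $g$ and dividing $f$, $g$ and $K^k$ by $b$ does not change the iterates. We use these normalized units in all lemmas, propositions, examples and proofs. Thus $\bar F=0$, the gradient of $B^k$ is $1$-Lipschitz, and $B^k$ is strongly convex with modulus $\alpha=a/b$. Put
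\[
S=[F\le0],\qquad d(x)=\dist(x,S),\qquad E(x)=\min_y\Big\{F(y)+\frac12\|y-x\|^2\Big\}.
\]
Inequality \eqref{eq:eb} becomes
\begin{equation}\label{eq:ebn}
\dist(0,\partial_PF(y))\ge s\,d(y).
\end{equation}
We abbreviate $F(x^k)$, $E(x^k)$ and $d(x^k)$ to $F_k$, $E_k$ and $d_k$. The envelope $E$ does not depend on $k$, although the kernels do.

\begin{lemma}[Properties of one step]\label{lem:step}
Let $\xi^{k+1}=-\nabla B^k(x^{k+1})$. Then
\begin{itemize}
\item[\rm(i)] $F(y)\ge F_{k+1}+\langle\xi^{k+1},y-x^{k+1}\rangle-\frac12\|y-x^{k+1}\|^2$ for all $y$, so $\xi^{k+1}\in\partial_PF(x^{k+1})$;
\item[\rm(ii)] $2B^k(x^{k+1})\ge\|\xi^{k+1}\|^2+\alpha\|x^{k+1}+\xi^{k+1}-x^k\|^2$;
\item[\rm(iii)] $F_{k+1}+B^k(x^{k+1})\le E_k\le\min\{F_k,\frac12d_k^2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Smoothness gives
\[
B^k(y)\le B^k(x^{k+1})-\langle\xi^{k+1},y-x^{k+1}\rangle+\tfrac12\|y-x^{k+1}\|^2.
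\]
Together with the minimality of $x^{k+1}$, this yields (i). For (ii), take $y=x^{k+1}+\xi^{k+1}$ and use $B^k(y)\ge\frac\alpha2\|y-x^k\|^2$. The first inequality in (iii) follows from $B^k(y)\le\frac12\|y-x^k\|^2$. For the second, test the definition of $E_k$ with $x^k$ and with a nearest point of $S$.
\end{proof}

\subsection{The decrease forced by the error bound}

The next lemma is a radial version of the classical decrease principle \cite{CLSW}.

\begin{lemma}[Decrease principle]\label{lem:decrease}
Let $F(x)$ be finite, let $\varphi:[0,r]\to[0,\infty)$ be Lipschitz with $\varphi(0)=0$, and put $\Phi(t)=\int_0^t\varphi$. Suppose that $\dist(0,\partial_PF(y))>\varphi(t)$ whenever $t=\|y-x\|<r$ and $F(y)\le F(x)-\Phi(t)$. Then
\[
\min_{\|y-x\|=r}F(y)\le F(x)-\Phi(r).
\]
\end{lemma}

\begin{proof}
The function $P(y)=\Phi(\|y-x\|)$ has a Lipschitz gradient of norm $\varphi(\|y-x\|)$. Let $y$ minimize $F+P$ on the closed ball of radius $r$ about $x$. Then $F(y)\le F(x)-P(y)$. If $y$ were interior, we would have $-\nabla P(y)\in\partial_PF(y)$, contrary to the hypothesis.
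\end{proof}

Call a point $x$ {\it admissible} if $0<F(x)<\infty$ and \eqref{eq:ebn} holds at every $y$ with $\|y-x\|<d(x)$ and $F(y)\le F(x)$. Under the strong EB, every point of the band is admissible. Under the local EB, every point of the band with $\|x-\bar x\|<\eta/2$ is admissible, because $d(x)\le\|x-\bar x\|$.

\begin{proposition}[Estimates at admissible points]\label{prop:adm}
If $x$ is admissible, then
\[
2F(x)\ge s\,d(x)^2\qquad\mbox{and}\qquad 2F(x)\ge2E(x)+\kappa\,d(x)^2.
\]
\end{proposition}

\begin{proof}
Write $d=d(x)$ and let $0<r<d$. Since $d(y)\ge d-\|y-x\|$, Lemma \ref{lem:decrease} applies to $\varphi(t)=(1-\zeta)s\min\{t/\zeta,d-t\}$ for each $\zeta\in(0,1)$. Letting $\zeta\downarrow0$, we obtain
\[
0<\min_{\|y-x\|=r}F(y)\le F(x)-s\Big(dr-\frac{r^2}2\Big).
\]
The first claim follows as $r\uparrow d$. We also have $2E(x)\le2F(x)-2sdr+(1+s)r^2$, and the choice $r=sd/(1+s)$ gives the second.
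\end{proof}

The first estimate is the known passage from a subdifferential EB to quadratic growth; see \cite{AC}.

\section{Convergence rate analysis of VBPG}\label{sec:upper}

\begin{proposition}[Contraction of the envelope]\label{prop:contract}
If $x^{k+1}$ is admissible, then
\[
E_{k+1}\le\beta E_k,\qquad F_{k+1}\le\theta E_k,\qquad s(1+s)d_{k+1}^2\le2E_k.
\]
\end{proposition}

\begin{proof}
Lemma \ref{lem:step}, inequality \eqref{eq:ebn} and Proposition \ref{prop:adm} give
\begin{equation}\label{eq:chain}
\begin{aligned}
2E_k&\ge2F_{k+1}+2B^k(x^{k+1})\ge2F_{k+1}+\|\xi^{k+1}\|^2\ge2F_{k+1}+s^2d_{k+1}^2\\
&\ge2E_{k+1}+(s^2+\kappa)d_{k+1}^2\ge 2E_{k+1}/\beta.
\end{aligned}
\end{equation}
This is the first claim. The third follows from the first line of \eqref{eq:chain} and $2F_{k+1}\ge sd_{k+1}^2$. For the second, apply Lemma \ref{lem:step}(i) to a point of $S$ nearest to $x^{k+1}$:
\[
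2F_{k+1}\le2\|\xi^{k+1}\|d_{k+1}+d_{k+1}^2\le\frac{1+2s}{s^2}\|\xi^{k+1}\|^2.
\]
Hence $2E_k\ge2F_{k+1}+\|\xi^{k+1}\|^2\ge2F_{k+1}/\theta$.
\end{proof}

\begin{theorem}[Rates under the strong EB]\label{thm:strong}
Suppose that the strong EB holds and $x^0\in[\bar F<F<\bar F+\nu]$. Then, for every $N\ge1$,
\begin{align}
F(x^N)-\bar F&\le\frac b2\,\theta\beta^{N-1}\dist^2(x^0,[F\le\bar F]),\label{eq:Nd}\\
F(x^N)-\bar F&\le\frac\theta{1+\kappa}\,\beta^{N-1}\,(F(x^0)-\bar F).\label{eq:NF}
\end{align}
\end{theorem}

\begin{proof}
We may assume $F_N>0$. Since $\{F_k\}$ is nonincreasing, $x^0,\dots,x^N$ are admissible. Proposition \ref{prop:contract} gives $F_N\le\theta\beta^{N-1}E_0$. Finally, $2E_0\le d_0^2$ and $2F_0\ge2E_0+\kappa d_0^2\ge2(1+\kappa)E_0$.
\end{proof}

\begin{theorem}[Rates under the local EB]\label{thm:local}
Suppose that the local EB holds at an accumulation point $\bar x$ of a VBPG sequence. Then
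\[
F(x^k)-F(\bar x)=O(\beta^k)\qquad\mbox{and}\qquad\|x^k-\bar x\|=O(\beta^{k/2}).
\]
Unless the sequence is eventually constant, $x^k$ is admissible for all large $k$.
\end{theorem}

\begin{proof}
Lower semicontinuity and monotonicity give $F_k\ge0$ for all $k$. Since $F_{k+1}\le\frac12\|x^k-\bar x\|^2$, we have $F_k\downarrow0$. If some $F_k=0$, Lemma \ref{lem:step}(iii) shows that the sequence is constant from then on.

Otherwise, put $C=1+\alpha^{-1/2}/(1-\sqrt\beta)$. Choose $k_0$ such that $x^{k_0}$ lies in the band and $C\|x^{k_0}-\bar x\|<\eta/2$. If $x^{k_0},\dots,x^j$ are admissible, then
\[
\alpha\|x^{i+1}-x^i\|^2\le2B^i(x^{i+1})\le2E_i\le\beta^{i-k_0}\|x^{k_0}-\bar x\|^2\qquad(k_0\le i\le j).
\]
Thus $\|x^{j+1}-\bar x\|\le C\|x^{k_0}-\bar x\|$, and $x^{j+1}$ is admissible. By induction the display holds for all $i\ge k_0$. Summing the step lengths and using $F_{i+1}\le E_i$ gives both rates.
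\end{proof}

\section{Worst-case examples and a necessary and sufficient condition for exactness}\label{sec:lower}

\subsection{Objectives with prescribed VBPG steps}

The EB has to hold away from the iterates as well as at them. The following lemma lets us prescribe the objective along a few arcs and extend it to $\R^n$ with no loss in the constant.

\begin{lemma}[Extension preserving the EB]\label{lem:ext}
Let $\Gamma\subset\R^n\times[0,\infty)$ be compact, let $W$ be its projection on $\R^n$, and suppose that $Z=\{w:(w,0)\in\Gamma\}$ is nonempty. Suppose that for every $(w,t)\in\Gamma$ with $w\notin Z$ there are a unit vector $u$ and, for all small $h>0$, points $(w+hu,t_h)\in\Gamma$ with
\[
t_h\le t-hs\dist(w,Z)+o(h).
\]
Fix $\Lambda>\max\{1,s\}\diam W$ and define
\[
F(y)=\min_{(w,t)\in\Gamma}\Big\{t+\Lambda\|y-w\|+\frac s2\|y-w\|^2\Big\}.
\]
\begin{itemize}
\item[\rm(i)] The function $F$ is nonnegative, locally Lipschitz and level-bounded. Its zero set is $Z$, and \eqref{eq:ebn} holds everywhere.
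\item[\rm(ii)] Let $x\in W$ and $B(y)=\frac12\langle A(y-x),y-x\rangle$ with $0\prec A\preceq I$. Then the minimizers of $F+B$ are the first components of the pairs $(w,t)\in\Gamma$ that minimize $2t+2B(w)$. For such a pair, $F(w)=t$.
\end{itemize}
\end{lemma}

\begin{proof}
(i): Only \eqref{eq:ebn} needs proof. Let $y\notin Z$, and let $(w,t)$ attain the minimum defining $F(y)$. If $y\ne w$, moving $y$ toward $w$ decreases $F$ at rate at least $\Lambda+s\|y-w\|\ge s\,d(y)$. If $y=w$, then $F(y+hu)\le t_h\le F(y)-hs\,d(y)+o(h)$. In either case every proximal subgradient at $y$ has norm at least $s\,d(y)$.

(ii): We have $F(w)+B(w)\le t+B(w)$ on $\Gamma$. Conversely, let $(w,t)$ attain $F(y)$. Since $B$ is convex and $\|\nabla B(w)\|\le\diam W$,
\[
F(y)+B(y)\ge t+B(w)+(\Lambda-\diam W)\|y-w\|.
\]
These two inequalities give the claim.
\end{proof}

We call $t$ the {\it height} of the pair $(w,t)$, and $2t+2B^k(w)$ its {\it cost} at step $k$. Except in Example \ref{ex:variable}, the normalized function $F$ is realized in the original units by
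\begin{equation}\label{eq:realize}
f=-\frac L2\|\cdot\|^2,\qquad g=bF-f,\qquad K^k=\frac M2\|\cdot\|^2.
\end{equation}
These data satisfy Assumptions \ref{as1} and \ref{as2} for every $m\in(\epsilon L,M]$, and the strong EB holds with constant $c_1$ and $\nu=\infty$. The cost is then $2t+\|w-x^k\|^2$.

Our building block is an arc on which the second estimate of Proposition \ref{prop:adm} is exact. For a point $x$, a unit vector $u$ and $\ell>0$, let
\[
\Gamma(x,u,\ell)=\Big\{\Big(x+\tau\ell u,\ \frac{\ell^2}2\,\psi(\tau)\Big):0\le\tau\le1\Big\}\cup\{(x+\ell u,0)\},
\]
where
\[
\psi(\tau)=\frac1{1+s}+s(1-\tau)^2=1+\kappa-2s\tau+s\tau^2.
\]
The height decreases at rate $s$ times the distance to the endpoint $x+\ell u$. Hence the hypothesis of Lemma \ref{lem:ext} holds along this arc. We shall use the identity
\begin{equation}\label{eq:own}
\psi(\tau)+\tau^2=1+(1+s)(\tau-\tau_*)^2,\qquad\mbox{where }\tau_*=\frac s{1+s}\mbox{ and }\psi(\tau_*)=\theta.
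\end{equation}

\subsection{Examples illustrating the sharpness of the rates}

\begin{example}[The one-step factor is attained for every $s$]\label{ex:one}
In $\R$, take $\Gamma=\Gamma(0,1,1)$ and $x^0=0$. By \eqref{eq:own}, $x^1=\tau_*$ is a VBPG step and $F_1=\theta/2$. Since $d_0=1$ and $F_0\le(1+\kappa)/2$, both \eqref{eq:Nd} and \eqref{eq:NF} are equalities for $N=1$.
\end{example}

\begin{example}[All $N$-step estimates are attained when $s(s+1)(s+2)\ge1$]\label{ex:main}
Put $q=\sqrt\beta$. The hypothesis gives $s>0.32$, so $\beta<0.85$ and $\beta^4+\beta^6<1$. Since $q(1+s)\ge1$, we can choose $\vartheta\in(0,\pi/4]$ with $\sin2\vartheta=1/(q(1+s))$. In $\R^8$, with coordinate indices taken modulo $8$, let
\[
u_k=\cos\vartheta\,\e_k+\sin\vartheta\,\e_{k+1},\qquad x_0=0,\qquad x_k=x_{k-1}+sq^ku_k,\qquad z_k=x_k+q^ku_k.
\]
Let $x_\infty=\lim x_k$, and let $F$ be the extension of the compact set
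\[
\Gamma=\{(x_\infty,0)\}\cup\bigcup_{j\ge0}\Gamma(x_j,u_j,q^j).
\]

The unit vectors $u_k$ have nonnegative coordinates. They satisfy $\langle u_k,u_{k+1}\rangle=1/(2q(1+s))$, and $\langle u_j,u_k\rangle=0$ for $2\le|j-k|\le6$. Consequently, for $i<j$,
\begin{equation}\label{eq:dist}
\|x_j-x_i\|^2\ge s^2\sum_{l=i+1}^j\beta^l+\kappa\sum_{l=i+1}^{j-1}\beta^l=\beta^i-(1+\kappa)\beta^j,
\end{equation}
with equality if $j-i\le7$.

We claim that the least cost from $x_k$ is $\beta^k$. Consider the $j$th arc, and write $w=x_j+\tau q^ju_j$.

\smallskip\noindent{\it Case $j=k$.} By \eqref{eq:own}, the cost on the arc is at least $\beta^k$, with equality at $\tau_*$. The cost of $(z_k,0)$ is $\beta^k$.

\smallskip\noindent{\it Case $j>k$.} Since $\langle x_j-x_k,u_j\rangle\ge sq^j$, inequality \eqref{eq:dist} gives
\[
\|w-x_k\|^2\ge\beta^k+\beta^j(2s\tau+\tau^2-1-\kappa).
\]
The cost on the arc is therefore at least $\beta^k+(1+s)\tau^2\beta^j$, with equality for $j=k+1$ and $\tau=0$. The cost of $(z_j,0)$ is at least $\beta^k+(2s-\kappa)\beta^j\ge\beta^k$. Letting $j\to\infty$ covers $(x_\infty,0)$.

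\smallskip\noindent{\it Case $j<k$.} We first show that $\|x_k-z_j\|^2\ge\beta^k$. If $k-j\le6$, then $2q^j\langle x_k-x_j,u_j\rangle=s\beta^j/(1+s)$. Using \eqref{eq:dist} and $\beta^j\ge\beta^{k-1}$, we find
\[
\|x_k-z_j\|^2-\beta^k=\frac{2+s}{1+s}\beta^j-(2+\kappa)\beta^k\ge\beta^k\,\frac{s\,[s(s+1)(s+2)-1]}{(1+s)^2}\ge0.
\]
If $k-j\ge7$, consider the coordinates $j+2,\dots,j+7$. They contain the support of $x_{j+6}-x_{j+1}$, and $u_j$ vanishes on them. On these coordinates $x_k-z_j\ge x_{j+6}-x_{j+1}\ge0$. As $(1+\kappa)\beta\le1$, it follows that
\[
\|x_k-z_j\|^2\ge\beta^{j+1}-(1+\kappa)\beta^{j+6}\ge\beta^{j+1}(1-\beta^4)\ge\beta^{j+7}\ge\beta^k.
\]
This deals with $(z_j,0)$. The cost on the arc is
\[
\frac{\beta^j}{1+s}+s\|w-z_j\|^2+\|w-x_k\|^2\ge\frac{\beta^j+s\|x_k-z_j\|^2}{1+s}\ge\beta^k+\frac{\beta^j-\beta^k}{1+s}.
\]
The claim follows.

\smallskip
By Lemma \ref{lem:ext}, both $x_{k+1}$ and $x_k+\tau_*q^ku_k$ are VBPG steps from $x_k$. Always taking the first gives a sequence converging to $x_\infty$, with
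\[
F(x_k)=\tfrac12(1+\kappa)\beta^k\qquad\mbox{and}\qquad\|x_k-x_\infty\|\ge\beta^{k/2}\qquad(k\ge1).
\]
Thus both rates in Theorem \ref{thm:local} are attained. Taking the first choice $N-1$ times and then the second gives $F_N=\frac12\theta\beta^{N-1}$. Since $d_0\le1$ and $F_0\le(1+\kappa)/2$, both \eqref{eq:Nd} and \eqref{eq:NF} are equalities.
\end{example}

\begin{remark}[No tie-breaking rule improves the rate]
Suppose that $s(s+1)(s+2)\ge1$. Carry out Example \ref{ex:main} with a parameter $\tilde s>s$ and the corresponding $\tilde\beta$. Then add
\[
\tfrac12\tilde\beta^j[(\tilde s-s)\tau(2-\tau)-\zeta]
\]
to the heights on the $j$th arc, leaving the points of height zero unchanged. For small $\zeta>0$, Lemma \ref{lem:ext} applies with the constant $s$. The three cases above show that the arcs with $j\le k$ and the points of height zero still cost at least $\tilde\beta^k$ from $x_k$. The arcs with $j>k$ cost at least $\tilde\beta^k+(\tau^2-\zeta)\tilde\beta^j$, with equality at $x_{k+1}$. Hence $x_{k+1}$ is the unique VBPG step from $x_k$. The resulting rate $\tilde\beta$ tends to $\beta$ as $\tilde s\downarrow s$.
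\end{remark}

\begin{example}[Variable kernels approach $\beta$ for every $s$]\label{ex:variable}
Write points of $\R^3$ as $(p,v)\in\R\times\R^2$, and let $i(k)\in\{1,2\}$ alternate with $k$. In place of \eqref{eq:realize}, take
\[
f=\frac L2(\|v\|^2-p^2),\qquad g=bF-f,\qquad K^k=\frac12\big(Mp^2+Mv_{i(k)}^2+mv_{i(k+1)}^2\big).
\]
The normalized $B^k$ has curvatures $1$, $\alpha'=(M/\epsilon-L)/b$ and $\alpha$ in the coordinates $p$, $v_{i(k)}$ and $v_{i(k+1)}$, respectively. Put $V=2/(\beta\sqrt{\alpha'})$, and let $m$ be so close to $\epsilon L$ that $\alpha V^2\le1/\beta$. Define $q>0$ by $q^{-2}=1/\beta+\alpha V^2$, so that $q^2\ge\beta/2$. Let
\[
x_0=0,\qquad x_k=x_{k-1}+q^k(s,V\e_{i(k)}),\qquad
\Gamma=\{(x_\infty,0)\}\cup\bigcup_{j\ge0}\Gamma\big(x_j,(1,0,0),q^j\big),
\]
where $x_\infty=\lim x_k$, and let $F$ be the extension of $\Gamma$.

From $x_k$, the least cost on the $k$th block is $q^{2k}$, by \eqref{eq:own}. On the next arc the cost is
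\[
q^{2k+2}\big[\psi(\tau)+(s+\tau)^2+\alpha V^2\big]=q^{2k}+(1+s)\tau^2q^{2k+2}.
\]
Its endpoint of height zero costs $q^{2k+2}[(1+s)^2+\alpha V^2]\ge q^{2k}$. Every other point of $\Gamma$ differs from $x_k$ by at least $Vq^{k+2}$ in the coordinate $v_{i(k)}$, so it costs at least $\alpha'V^2q^{2k+4}\ge q^{2k}$. Thus $\{x_k\}$ is a VBPG sequence, and
\[
\mathcal R\ge(1/\beta+\alpha V^2)^{-1}.
\]
As $m\downarrow\epsilon L$, the numbers $\beta$ and $V$ stay fixed and $\alpha\to0$.
\end{example}

\begin{example}[A planar lower bound for all parameters]\label{ex:plane}
Let $\sigma\in(0,s)$ solve $\sigma(1+\sigma)=s^2$, and let $u\in\R^2$ be the unit vector making the angle $\arcsin(\sigma/s)$ with $\e_1$. Take
\[
\Gamma=\{(p\e_1,\sigma p^2/2):0\le p\le1\}\cup\{(pu,0):0\le p\le1\}.
\]
Since $d(p\e_1)=\sigma p/s$, Lemma \ref{lem:ext} applies. From $p\e_1$, the least cost on each of the two pieces is $\sigma p^2/(1+\sigma)$. On the first piece it is attained at $p\e_1/(1+\sigma)$. Hence
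\[
\mathcal R\ge(1+\sigma)^{-2}=(1+s^2+\sigma)^{-1}\ge(1+2s^2)^{-1}.
\]
\end{example}

\subsection{The threshold for exactness}

The restriction in Example \ref{ex:main} cannot be removed by a better construction. Equality in \eqref{eq:chain} requires a nearest point of $S$ to lie straight ahead of the step just taken. For small $s$, the next iterate comes too close to that point for equality to hold again.

\begin{proposition}[Strict improvement below the threshold]\label{prop:strict}
Suppose that $s(s+1)(s+2)<1$. There is $\beta'\in(0,\beta)$, depending only on $s$ and $\alpha$, such that $E_{k+2}\le(\beta')^2E_k$ whenever $x^{k+1}$ and $x^{k+2}$ are admissible.
\end{proposition}

\begin{proof}
We may take $k=0$. Admissibility gives $E_0\ge F_1>0$ and $E_1\ge F_2>0$. If the claim fails, there is a sequence of problems, possibly of different dimensions, along which $E_2/E_0\to\beta^2$. All limits below refer to this sequence.

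By translating and applying the rescaling $F\mapsto\lambda^{-2}F(\lambda\,\cdot)$, and likewise for $B^0$ and $B^1$, we arrange that $x^1=0$ and $2E_1=1$. Proposition \ref{prop:contract} then forces $2E_0\to1/\beta$ and $2E_2\to\beta$. So every gap in \eqref{eq:chain} tends to zero for $k=0,1$. Together with Lemma \ref{lem:step}(ii), this gives, for $j=1,2$,
\[
d_j^2\to\beta^{j-1},\quad 2F_j\to(1+\kappa)\beta^{j-1},\quad\|\xi^j\|^2\to s^2\beta^{j-1},\quad\|x^j+\xi^j-x^{j-1}\|\to0.
\]
With $u=-\xi^1/\|\xi^1\|$, we therefore have
\[
\|x^0+su\|\to0,\qquad\|x^2\|^2\to s^2\beta,\qquad E_0=F_1+s^2/2+o(1).
\]

\smallskip\noindent{\it Step 1: the point $u$ stays away from $S$.}
The inequality $2E_0\le2F_2+\|x^2-x^0\|^2$ reads
\[
1+s^2+\kappa\le1+s^2+2s\langle x^2,u\rangle+o(1).
\]
Hence $2\langle x^2,u\rangle\ge s/(1+s)-o(1)$, and
\[
\|x^2-u\|^2\le s^2\beta+\frac1{1+s}+o(1)=\beta-\beta\,\frac{s\,[1-s(s+1)(s+2)]}{(1+s)^2}+o(1).
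\]
Since $d_2^2\to\beta$, there is a fixed $\delta\in(0,1)$ such that eventually $d(u)\ge\delta$.

\smallskip\noindent{\it Step 2: nearby points of low value are farther from $S$ than the triangle inequality predicts.}
Put $r=s/(1+s)$, and fix $r_0\in(0,r)$ with $2(1+1/s)r_0\le\delta^4/64$. Consider any $y$ with
\begin{equation}\label{eq:low}
t=\|y\|\in[r_0/2,r_0]\qquad\mbox{and}\qquad F(y)\le F_1-st+st^2.
\end{equation}
The error terms in this step are uniform over such $y$. From $E_0\le F(y)+\frac12\|y-x^0\|^2$ we eventually obtain
\[
s(t-\langle y,u\rangle)\le(s+\tfrac12)t^2+o(1)\le(s+1)t^2.
\]
Thus $\|y-tu\|^2=2t(t-\langle y,u\rangle)\le(t\delta^2/8)^2$. For every $z\in S$,
\[
\|z-tu\|^2=(1-t)\|z\|^2+t\|z-u\|^2-t(1-t)\ge(1-t)^2+t\delta^2-o(1).
\]
Since $(1-t)^2+t\delta^2\le1$, taking square roots gives $d(tu)\ge1-t+t\delta^2/2-o(1)$. Eventually, therefore, every $y$ satisfying \eqref{eq:low} has
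\begin{equation}\label{eq:far}
d(y)\ge1-t+t\delta^2/4\ge1-t+r_0\delta^2/8.
\end{equation}

\smallskip\noindent{\it Step 3: the envelope at $x^1$ is too small.}
Let $h$ be the tent function with support $[r_0/2,r_0]$ and height $r_0\delta^2/8$, and let $J>0$ be its integral. On $[0,r]$ define
\[
\varphi(t)=(1-\zeta)s\big[\min\{t/\zeta,1-t\}+h(t)\big].
\]
Fix $\zeta>0$ so small that the primitive satisfies $\Phi(t)\ge st-st^2$ on $[r_0/2,r_0]$ and $\Phi(r)\ge s(r-r^2/2)+sJ/2$.

We check that Lemma \ref{lem:decrease} eventually applies at $x^1=0$. Let $t=\|y\|<r$ and $F(y)\le F_1-\Phi(t)$. Since $d_1\to1>r$, inequality \eqref{eq:ebn} holds at $y$. If $t\notin[r_0/2,r_0]$, then
\[
s\,d(y)\ge s(d_1-t)>(1-\zeta)s(1-t)\ge\varphi(t).
\]
Otherwise $y$ satisfies \eqref{eq:low}, and \eqref{eq:far} gives $s\,d(y)>\varphi(t)$. The lemma now yields
\[
1=2E_1\le2F_1-2\Phi(r)+r^2\le2F_1-\kappa-sJ.
\]
The right-hand side tends to $1-sJ$, a contradiction.
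\end{proof}

We can now state the main result.

\begin{theorem}[Exactness of the rates]\label{thm:main}
Let $L\ge0$, $\epsilon>0$, $c_1>0$ and $\epsilon L<m\le M$.
\begin{itemize}
\item[\rm(i)] We have $(1+2s^2)^{-1}\le\mathcal R\le\beta$. Moreover, $\mathcal R\to\beta$ as $m\downarrow\epsilon L$ with the other parameters fixed.
\item[\rm(ii)] We have $\mathcal R=\beta$ if and only if $s(s+1)(s+2)\ge1$.
\item[\rm(iii)] Estimates \eqref{eq:Nd} and \eqref{eq:NF} are attained for $N=1$ and every $s$. If $s(s+1)(s+2)\ge1$, there is one locally Lipschitz problem in $\R^8$, with Euclidean kernels, on which for each $N$ some VBPG sequence attains both.
\end{itemize}
\end{theorem}

\begin{proof}
(i): Combine Theorem \ref{thm:local} with Examples \ref{ex:variable} and \ref{ex:plane}.

(ii): Sufficiency follows from Example \ref{ex:main}. If $s(s+1)(s+2)<1$, Theorem \ref{thm:local} and Proposition \ref{prop:strict} give $F_{k+1}\le E_k=O((\beta')^k)$ for every sequence in the definition of $\mathcal R$ that is not eventually constant. Hence $\mathcal R\le\beta'<\beta$.

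(iii): See Examples \ref{ex:one} and \ref{ex:main}.
\end{proof}

\section{A necessary and sufficient condition for linear convergence relative to a level set}\label{sec:dist}

Following \cite{ZDLZ}, we say that VBPG converges linearly relative to $[F\le\bar F]$ if the distances $d_k=\dist(x^k,[F\le\bar F])$ satisfy $d_{k+1}\le\gamma d_k$ for some $\gamma<1$ and all $k$.

\begin{theorem}[Exact threshold and factor for the distance]\label{thm:dist}
Let $L\ge0$, $\epsilon>0$, $c_1>0$ and $\epsilon L<m\le M$.
\begin{itemize}
\item[\rm(i)] If the strong EB holds and $x^0\in[\bar F<F<\bar F+\nu]$, then $d_{k+1}\le d_k/\sqrt{s(1+s)}$ for all $k$.
\item[\rm(ii)] There are a locally Lipschitz problem in $\R^2$ satisfying the strong EB with $\nu=\infty$, and a VBPG sequence with Euclidean kernels converging to a global minimizer, such that
\[
\limsup_{k\to\infty}\frac{d_{k+1}}{d_k}=\frac1{\sqrt{s(1+s)}}\quad\mbox{if }s(1+s)\ge1,\qquad
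\limsup_{k\to\infty}\frac{d_{k+1}}{d_k}>1\quad\mbox{if }s(1+s)<1.
\]
\end{itemize}
Consequently, the strong EB with constant $c_1$ guarantees linear convergence relative to $[F\le\bar F]$ for all problems satisfying Assumptions \ref{as1} and \ref{as2} if and only if
\[
c_1\Big(L+\frac M\epsilon\Big)<\frac{1+\sqrt5}2.
\]
\end{theorem}

\begin{proof}
(i): If $d_{k+1}>0$, then $x^{k+1}$ is admissible, and Proposition \ref{prop:contract} gives $s(1+s)d_{k+1}^2\le2E_k\le d_k^2$.

(ii): If $s(1+s)\ge1$, put $\delta=0$. Otherwise choose $\delta\in(0,s)$ with $s(1+s)(1+\delta)<1$. Choose $z\in\R^2$ with
\[
\|z\|^2=1+\delta,\qquad\langle z,\e_1\rangle=\frac{2+s+\delta}{2(1+s)}.
\]
This is possible because the last number is at most $1$. Let $t_k=(1+s)^{-k}$, and apply Lemma \ref{lem:ext} and \eqref{eq:realize} to
\[
\Gamma=\{(p\e_1,sp^2/2):0\le p\le1\}\cup\{(t_{j^2}z,0):j\ge1\}.
\]
From $t_k\e_1$, the least cost on the first piece is $st_k^2/(1+s)$, attained at $t_{k+1}\e_1$. Moreover,
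\[
\|t\e_1-z\|^2-\frac{st^2}{1+s}=\frac{(t-1-\delta)(t-1-s)}{1+s},
\]
which is nonnegative when $t$ is an integer power of $1+s$. By scaling, no point of the second piece has a smaller cost. Thus $x^k=t_k\e_1$ is a VBPG sequence.

Take $k=j^2$ and dilate $S$ by the factor $1/t_k$. As $j\to\infty$, the points of the dilated set other than $z$ tend to $0$ or to infinity. Therefore
\begin{align*}
\frac{d_k^2}{t_k^2}&\to\min\{1,\|\e_1-z\|^2\}=\frac{s(1+\delta)}{1+s},\\
\frac{d_{k+1}^2}{t_k^2}&\to\min\Big\{\frac1{(1+s)^2},\ \frac s{1+s}\Big(1+\delta\,\frac{2+s}{1+s}\Big)\Big\}.
\end{align*}
If $s(1+s)\ge1$, the quotient of the second limit by the first is $1/(s(1+s))$, and (i) gives the matching upper bound. If $s(1+s)<1$, both entries of the last minimum exceed the first limit.

The final assertion follows because $s(1+s)>1$ is equivalent to $1/s<(1+\sqrt5)/2$.
\end{proof}

\section{Connections with known rates in the literature}\label{sec:conn}

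\noindent{\bf Rates for function values in \cite{ZDLZ}.}
We use the numbering of the arXiv version. Theorem 3.1 and Proposition 4.2 there give a one-step factor that is at least
\[
\Big(1+\frac a{2b}\min\{1,s^2\}\Big)^{-1}.
\]
This never falls below $2/3$, and it tends to $1$ as $m\downarrow\epsilon L$. By Theorems \ref{thm:strong} and \ref{thm:main}, the exact factor under the strong EB is
\[
\frac\theta{1+\kappa}=\frac{1+2s}{(1+s)(1+s+s^2)},
\]
which does not involve $m$. The asymptotic rate $\beta$ is strictly smaller, so it cannot be obtained by iterating a one-step estimate for $F$.

\medskip\noindent{\bf Convergence relative to a level set in \cite{ZDLZ}.}
Theorem 4.1(i) there assumes a Bregman proximal EB whose constant lies in a subinterval of $(0,1)$. The constant that Corollary 4.1 there derives from the strong EB is $1+c_1b>1$, so those two results do not combine into a condition on $c_1$. Theorem \ref{thm:dist} supplies the exact condition. It also shows that the sufficiency asserted in Application 3 of \cite{ZDLZ} needs this restriction when $g$ is an arbitrary nonconvex function.

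\medskip\noindent{\bf Rates obtained through the PL inequality.}
Suppose that $g$ is convex, the kernels are Euclidean and $\bar F=\min F$. The conversion in \cite{LDZ} gives the PL constant $1/(2c_1+Lc_1^2)$, and Theorem 4.1 of \cite{CK} then gives the factor
\[
\Big(1+\frac{s^2}{2s+L/b}\Big)^{-2}.
\]
This uses the convexity of $g$ and can be smaller than $\beta$. For general $g$, Lemma \ref{lem:step}(i) supplies a quadratic minorant with modulus $b$ in place of $L$. Making that substitution formally gives $\theta^2$, which exceeds both of our factors. At $s=1$, for instance, $\theta^2=9/16$, while the exact one-step factor is $1/2$ and the exact rate is $2/5$.

Envelopes also drive the proofs in \cite{CCSW,CK}. The gain here comes from comparing $E$ with the distance to the level set at consecutive iterates. Quadratic dependence on the EB constant is familiar from upper bounds \cite{KNS}, and a quadratic lower bound was proved in \cite{GIGM} for a different class, defined by a restricted secant inequality.

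\medskip\noindent{\bf What remains open.}
For fixed $m$ and $s(s+1)(s+2)<1$, we have not determined $\mathcal R$ exactly. Theorem \ref{thm:main} gives
\[
1+2s^2-\frac{s^3}{1+s}<\frac1{\mathcal R}\le1+2s^2.
\]
Our sharpness statements concern the fully nonconvex class. We do not claim them for the subclasses in which $g$ is convex or semiconvex.

\end{document}
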